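\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{observation}{\it Observation}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rate-Distortion-Perception Limits of Semantic Communication with Mismatched Side Information: Exact Solutions for Two Gaussian-Source Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two ends of a semantic communication system rarely hold the same background knowledge. We study what their different side information is worth under squared error and a perception constraint on the whole block, over a noiseless link with limited common randomness. In our first model all variables are jointly Gaussian and the decoder's side information is scalar. We find the least distortion under perfect perception, at all rates, when that side information is conditionally independent of the source given the encoder's observations. This includes every case in which the encoder sees the source. The formula also holds when all observations are the source plus independent noises. In our second model the side information is independent of a Gaussian source. We prove a converse for every joint law of the side information and every Wasserstein-2 perception budget. It is attained for correlated Gaussian side information and for a library of real-valued seeds that is partly lost at the decoder. For these two laws we also find the exact high-resolution cost of perfect perception for every directly observed source with finite variance and differential entropy. One consequence is that, for a Gaussian source under perfect perception, source-independent Gaussian side information is worth exactly its mutual information in common randomness, although it yields no common bits without communication.
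\end{abstract}

\begin{IEEEkeywords}
Semantic communication, rate-distortion-perception, side information, common randomness.
\end{IEEEkeywords}

\section{Introduction}

A semantic receiver should produce a message that is close to the source and also has the statistics of the source. Chai, Xiao, Shi and Saad \cite{chai} model this task with a hidden source $S$, an indirect observation $X$, common randomness, and side information $Y'$ at the encoder and $Y''$ at the decoder. The two side informations stand for the backgrounds of two users and may differ. The rate region in \cite{chai} places no limit on common randomness, retains constraints on whole blocks, and contains a single side information variable. It therefore does not say what a mismatch between the backgrounds costs.

The question matters because side information has two uses under a perception constraint. It helps the decoder estimate the source. It can also replace common randomness, whose absence doubles the squared error at high resolution \cite{wagner}. If the backgrounds agree, the second use is understood \cite{hwg}. If they differ even slightly, the terminals typically cannot extract common bits without communicating \cite{gk}, and one might expect the second use to disappear.

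We show that much of it survives, and we determine how much in two models with squared error and a noiseless link.

Theorem \ref{th1} treats jointly Gaussian $(S,X,Y',Y'')$ with scalar $S$ and $Y''$. It expresses the least distortion under perfect perception as a convex program in three variables. The result is exact at all communication and common randomness rates if $S-(X,Y')-Y''$ is a Markov chain. It is also exact under an explicit positive dependence condition, which covers observations of $S$ through independent noises.

Theorem \ref{th2} treats a Gaussian source and side information that is independent of it. It gives a converse for every law of $(Y',Y'')$ and every Wasserstein-2 perception budget. The converse is attained when $(Y',Y'')$ is Gaussian, and when $Y''$ is an erased version of a real-valued $Y'$. For these two laws, Theorem \ref{th3} gives the exact high-resolution limit under perfect perception for every directly observed source with finite variance and differential entropy.

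The optimal codes never make the terminals agree on their backgrounds. In the two source-independent cases without common randomness, distilling a common key first costs an unbounded factor in rate as the rate tends to zero.

\section{Related Work}

\subsection{Semantic Communication and Side Information}
Indirect source coding is used as a model of semantic communication in \cite{liu,chai}. With a perception constraint, side information available at both terminals is studied in \cite{niu,hwg}. The closest work is that of Hamdi, Wagner and G\"und\"uz \cite{hwg}. For side information at the decoder only, they give an inner bound. They prove it tight when common randomness is unconstrained, or when source and side information are conditionally independent given a common part. They solve the bivariate Gaussian case for sufficiently large common randomness. They identify the ability of side information to act as common randomness as the obstacle to a general solution. Our Lemma \ref{lem:code} is their inner bound, adapted to a hidden source.

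Generating common randomness from correlated sources is treated in \cite{ac}. That imperfectly shared randomness can be used without first being distilled is known in communication complexity \cite{cgms}.

\subsection{Rate-Distortion-Perception Tradeoff}
The tradeoff was formulated in \cite{blau}. Without side information, the effect of limited common randomness is determined in \cite{saldi,wagner} for perfect perception, and in \cite{qu} for a Wasserstein-2 budget. The latter uses the interpolation theorem of \cite{freirich}, as we do. The idea that channel noise can do the generative work of the decoder appears in \cite{caot}. Here the mismatch between the backgrounds plays that role.

Our first converse bounds the Jacobian of a transport map by its trace, a device familiar from transportation inequalities \cite{talagrand}. Our second uses Nelson's hypercontractivity \cite{nelson} in entropic form \cite{cce}. Related information-constrained transport inequalities are in \cite{bai,zou}. Our code for lost seeds borrows the binning of symmetric descriptions from \cite{ppr}.

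\section{Problem Formulation and Main Results}

Let $(S_i,X_i,Y_i',Y_i'')$ be i.i.d., with $S$ real and square integrable. Write $\bar X=(X,Y')$ for the encoder's observation and $Y=Y''$ for the decoder's. Logarithms are natural.

\begin{definition}
An $(n,R,R_c)$ code uses common randomness $J$, uniform on at most $e^{nR_c}$ values and independent of the sources. The encoder maps $(\bar X^n,J)$ to a message $M$ with at most $e^{nR}$ values. The decoder maps $(M,J,Y^n)$ to $\hat S^n$. Both may use private randomness.
\end{definition}

\begin{definition}
$D(R,R_c,P)$ is the infimum of all $D$ such that, for every $\epsilon>0$, some $(n,R+\epsilon,R_c+\epsilon)$ code satisfies
\[
\tfrac1n\mE|S^n-\hat S^n|^2\le D+\epsilon,\qquad
\tfrac1n W_2^2(p_{S^n},p_{\hat S^n})\le P .
\]
\end{definition}

Here $W_2$ is the Wasserstein-2 distance. Perfect perception, $P=0$, means $p_{\hat S^n}=p_{S^n}$. This is also the strong total variation constraint of \cite{chai} at level zero. Throughout,
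\[
T=R+R_c,\qquad q=1-e^{-2R},
\]
\[
\Gamma_P(d_0,d)=d_0+\Big[\big(\sqrt{(d-d_0)_+}-\sqrt P\big)_+\Big]^2 .
\]
The function $\Gamma_P$ is continuous and nondecreasing in each argument.

Now let $(S,\bar X,Y)$ be centered and jointly Gaussian, where $S$ and $Y$ are scalars of unit variance and $\bar X$ has any finite dimension. Let $\rho^2$ be the variance of $\mE[Y|\bar X]$. Assume $0<\rho<1$ and put $\sigma=\sqrt{1-\rho^2}$. Orthogonalization gives
\begin{equation}\label{canon}
Y=\rho A+\sigma G,\qquad S=\mu A+\nu N+gG+S^\perp ,
\end{equation}
with $\nu\ge0$ and independent standard Gaussians $A,N,G$. The encoder knows $A$ and $N$ (if $\nu=0$, it draws $N$ privately). The mismatch $G$ is independent of $\bar X$, and $S^\perp$ is independent of $(\bar X,Y)$. The chain $S-\bar X-Y$ holds exactly when $g=0$. Replacing $Y$ by $-Y$ changes the signs of both $\mu$ and $g$, so we may assume $\mu,g\ge0$ whenever $\mu g\ge0$.

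\begin{definition}
Let $c_0=\sigma e^{-T}$. Let $\cK$ be the compact convex set of triples $(u,x,c)$ with $u\ge0$, $c\ge c_0$, $u^2+c^2\le1$ and
\begin{equation}\label{K}
x^2+e^{-2R}(\sigma u-\rho c)_+^2\le q\,(1-u^2-c^2).
\end{equation}
Define $D^*=2-2\max_{\cK}(\mu u+\nu x+gc)$.
\end{definition}

\begin{theorem}\label{th1}
In model (\ref{canon}) with $\mu,g\ge0$, we have $D(R,R_c,0)\ge D^*$ for all $R,R_c\ge0$. Equality holds if either
\begin{itemize}
\item[(i)] $g=0$, or
\item[(ii)] $\rho g\le\sigma\mu$ and $\mu^2(e^{2T}-1)\ge q\rho^2\nu^2$.
\end{itemize}
If $\nu=0$ and $\rho g\le\sigma\mu$, then $D(R,R_c,P)=\Gamma_P(D_{\rm WZ},D^*)$ for all $P\ge0$, where
\[
D_{\rm WZ}=1-(\rho\mu+\sigma g)^2-q(\sigma\mu-\rho g)^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app1}.
\end{IEEEproof}

\begin{observation}
Case (i) contains every model (\ref{canon}) with $X=S$, whatever the correlations among $S$, $Y'$ and $Y''$. The second condition in (ii) holds at all rates if $\mu\ge\rho\nu$. Suppose that $X$, $Y'$ and $Y''$ are, up to scale, $S$ plus independent nondegenerate Gaussian noises. Then $\nu=0$. Moreover $g$ and $\sigma\mu-\rho g$ have the signs of ${\rm Cov}(S,Y|\bar X)$ and ${\rm Cov}(S,A|Y)$, which are positive. This model is therefore solved for all $(R,R_c,P)$.
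\end{observation}

\begin{observation}\label{obs2}
If $g=0$ and $\mu^2(e^{2T}-1)\le q\rho^2\nu^2$, the program has an explicit solution (Appendix \ref{app1}):
\begin{equation}\label{closed}
D^*=2-2\sqrt{(\mu^2+q\nu^2)\big(1-e^{-2(T+I(\bar X;Y))}\big)} .
\end{equation}
When $(Y',Y'')$ is independent of $(S,X)$, we have $\mu=g=0$. Then (\ref{closed}) is the formula for no side information \cite{wagner,qu}, with $R_c$ replaced by $R_c+I(Y';Y'')$. So mismatched backgrounds are worth exactly their mutual information in common randomness. In particular $Y'$ helps, although it says nothing about the source.
\end{observation}

\section{Closed-Form Limits for Source-Independent Side Information}

In this section $(Y',Y'')$ is independent of $(S,X)$ and has an arbitrary law on Polish alphabets. Define
\begin{align*}
F(r)&=\sup\{I(U;Y''):\ U-Y'-Y'',\ I(U;Y')\le r\},\\
\kappa(r)&=\sqrt{1-e^{-2F(r)}} .
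\end{align*}
By time sharing $F$ is concave. Since also $0\le F(r)\le r$, it is continuous. We single out two laws.

\noindent{\bf Noisy background:} $(Y',Y'')$ is a standard Gaussian pair with correlation $\rho\in(0,1)$. The conditional entropy power inequality gives $\kappa(r)^2=\rho^2(1-e^{-2r})$.

\noindent{\bf Partial library:} $Y'$ is uniform on $[0,1]$. Independently of its value, $Y''$ equals $Y'$ with probability $p\in(0,1)$ and is erased otherwise. The encoder does not know which seeds the decoder holds. Here $I(U;Y'')=pI(U;Y')$, so $\kappa(r)^2=1-e^{-2pr}$.

\begin{theorem}\label{th2}
Let $(S,X)$ be a standard Gaussian pair with correlation $\eta\in(0,1]$, independent of $(Y',Y'')$. For $0\le r\le R$, put $v=e^{-2(R-r)}$, $\kappa=\kappa(r)$ and
\begin{align*}
d_0(r)&=1-\eta^2(1-v+v\kappa^2),\\
d(r)&=2-2\eta\max_{e^{-2T}\le z\le1}\Big[\sqrt{(1-v)(1-z)}+\kappa\sqrt{vz}\Big].
\end{align*}
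For every law of $(Y',Y'')$ and all $R,R_c,P\ge0$,
\[
D(R,R_c,P)\ge\min_{0\le r\le R}\Gamma_P\big(d_0(r),d(r)\big).
\]
Equality holds for the noisy background and for the partial library.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app2}.
\end{IEEEproof}

\begin{theorem}\label{th3}
Let $S=X$ be independent of $(Y',Y'')$ and have a density, finite variance and finite differential entropy. Put $\mathsf N=e^{2h(X)}/(2\pi e)$ and
\[
\varphi=\inf_{r\ge0,\ z\ge e^{-2R_c}}\big[e^{2r}+z-2\kappa(r)e^{r}\sqrt z\,\big].
\]
Then $D(R,R_c,0)\ge\varphi\,\mathsf N e^{-2R}$ for all $R$. For the noisy background and the partial library,
\[
\lim_{R\to\infty}e^{2R}D(R,R_c,0)=\varphi\,\mathsf N .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app3}.
\end{IEEEproof}

\begin{observation}
The number $\varphi$ is the factor by which perfect perception multiplies the Shannon lower bound. Take $R_c=0$. Without side information $\varphi=2$. The noisy background gives $\varphi=2-\rho^2$. A library with $p=1/2$ gives $\varphi\approx1.44$.
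\end{observation}

\begin{observation}
Take $R_c=P=0$ and let $R\to0$ in Theorem \ref{th2}. Then $2-D\sim2\eta\sqrt{2\lambda R}$, with $\lambda=\rho^2$ for the noisy background and $\lambda=p$ for the library. Since $F(r)\le\lambda r$, a common key distilled with communication rate $R$ has rate at most $R/(1-\lambda)$ \cite{ac}. Using that key as ordinary common randomness gives only $2-D=O(R)$. The ratio of the rates needed by the two methods thus tends to infinity as $D\to2$.
\end{observation}

\section{Conclusions}
We have determined the value of mismatched side information in two quadratic models with limited common randomness. The solution of the jointly Gaussian model is not complete. We have not settled $\mu g<0$, or $g>0$ outside condition (ii), or vector side information at the decoder. For $P>0$, our Gaussian results cover only source-independent side information and the case $\nu=0$, $\rho g\le\sigma\mu$. Noisy links also remain open.

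\appendices

\section{Preliminaries}\label{app0}
We drop block superscripts. For random vectors in $\mR^n$, write $\ip{B}{B'}=\frac1n\mE[B\cdot B']$ and $\|B\|^2=\ip BB$. ``Generated from'' allows independent private randomness. We use the Shannon lower bound in the following form. If $B$ is standard Gaussian and $I(B;W)\le nr$, then
\begin{equation}\label{slb}
\|B-\mE[B|W]\|^2\ge e^{-2r},\quad \|\mE[B|W]\|^2\le1-e^{-2r}.
\end{equation}
In the converses $W=(M,J)$, so $H(W)\le nT$. Our lower bounds are right-continuous in $(R,R_c)$, so we ignore the slack $\epsilon$ in the rates.

\begin{lemma}[{\cite[Thms. 1 and 3]{freirich}}]\label{lem:interp}
Fix an encoder. Let $d_0=\|S-\mE[S|W,Y]\|^2$, and let $d$ be the least distortion of a decoder with perfect perception. Then the least distortion of a decoder with perception budget $P$ is $\Gamma_P(d_0,d)$.
\end{lemma}

\begin{lemma}[{after \cite[Thm. 14]{hwg}}]\label{lem:code}
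Consider a block of length $m$. Let $V$ be generated from $\bar X$. Let $Z$ and $S_0$ be square integrable and generated from $(V,Y)$, with $Z\sim p_S^{m}$. Suppose that $I(\bar X;V)$ and $I(Z;V)$ are finite and that
\begin{align*}
I(\bar X;V)-I(Y;V)&\le mR,\\
I(Z;V)-I(Y;V)&\le mT.
\end{align*}
Then $D(R,R_c,P)\le\Gamma_P(\|S-S_0\|^2,\|S-Z\|^2)$. In particular, $D(R,R_c,0)\le\|S-Z\|^2$.
\end{lemma}
\begin{IEEEproof}
Treat the block as one letter, so that $m=1$. Draw i.i.d.\ codewords from $p_V^n$, indexed by $(M,K,J)$ with rates $R+\epsilon$, $(I(Y;V)-\epsilon/2)_+$ and $R_c$. Define an ideal law in which the indices are uniform and $(S,\bar X,Y,Z,S_0)$ is drawn letter by letter given the selected codeword.

The soft covering lemma \cite{cuff} states that a random codebook of rate above the mutual information produces an output whose expected total variation distance from i.i.d.\ tends to zero. Hence $(J,\bar X)$ approaches its true law, and $Z$ approaches $p_S^n$. By the channel coding theorem, $K$ can be decoded from $(M,J,Y)$ with vanishing error. Averaged over the codebook the letters are i.i.d., so empirical second moments converge in probability. Fix a sequence of codebooks with these four properties.

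The encoder draws $(M,K)$ from its ideal conditional law given $(J,\bar X)$ and sends $M$. The decoder estimates $K$ and generates $Z$ and $S_0$. The resulting law is within $o(1)$ of the ideal law in total variation. By a maximal coupling, the decoder makes $Z$ exactly $p_S^n$ while changing it with probability $o(1)$. It sets $S_0=0$ if the empirical second moment of $S_0$ exceeds its limit by more than one. Both normalized squared errors are now uniformly integrable, so their means converge. Apply Lemma \ref{lem:interp}. For the last claim take $S_0=Z$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th1}}\label{app1}

\subsection{Converse}
Fix a code whose output $Z$ is standard Gaussian. Put $u=\ip AZ$, $x=\ip NZ$ and $c=\ip GZ$. The distortion is $2-2(\mu u+\nu x+gc)$. Since $G$ is independent of $(A,N,W)$,
\[
nR\ge I(A,N;W|Y)=I(A;W|Y)+I(N;W|A).
\]
Call the last two terms $nR_1$ and $nR_2$.

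\emph{Step 1: the part of the source unrelated to $Y$.} Let $\bar Z=\mE[Z|W,A]$ and $\Delta=\|Z-\bar Z\|^2$. Since $c=\ip G{Z-\bar Z}$, we have $\Delta\ge c^2$. Also
\[
I(Z;W,A)\le H(W)+I(Y;A|W)\le nT+n\ln(1/\sigma),
\]
so (\ref{slb}) gives $\Delta\ge c_0^2$. Put $\tilde c=\max(c,c_0)$, $\tilde u=\max(u,0)$ and $w^2=1-\tilde u^2-\tilde c^2$. Then
\[
\|\bar Z-uA\|^2=1-\Delta-u^2\le w^2 .
\]
The vectors $N$ and $Z$ are conditionally independent given $(W,A)$. Therefore $x=\ip{\mE[N|W,A]}{\bar Z-uA}$. As $I(N;W,A)=nR_2$, (\ref{slb}) gives
\begin{equation}\label{step1}
x^2\le(1-e^{-2R_2})\,w^2 .
\end{equation}

\emph{Step 2: a constraint on all decoders.} The vector $B=\sigma A-\rho G$ is standard Gaussian and independent of $Y$, and $I(B;W,Y)=nR_1$. Let $Z'$ be any vector generated from $(W,Y)$ with $\|Z'\|=1$. Put $u'=\ip A{Z'}$, $c'=\ip G{Z'}$ and $y'=\rho u'+\sigma c'$. Then
\[
\sigma u'-\rho c'=\ip{\mE[B|W,Y]}{Z'-y'Y},
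\]
so $(\sigma u'-\rho c')^2\le(1-e^{-2R_1})(1-y'^2)$. Equivalently,
\begin{equation}\label{ellipse}
(\sigma u'-\rho c')^2\le(e^{2R_1}-1)(1-u'^2-c'^2).
\end{equation}
Let $\mathcal E$ be the set of points of the unit disc that satisfy (\ref{ellipse}). It is compact and convex, and contains $(u,c)$.

\emph{Step 3: a monotone decoder.} The given decoder may have $c<c_0$. We construct another that tracks $A$ almost as well and must follow the mismatch $G$.

\begin{lemma}\label{lem:mono}
For every $\epsilon>0$ there is a standard Gaussian function $Z'$ of $(W,Y)$ with $\ip A{Z'}\ge u-2\epsilon$ and $\ip G{Z'}\ge c_0$.
\end{lemma}
\begin{IEEEproof}
Let $\Psi=\mE[A|W,Y]+\epsilon Y$. For each value of $W$, this is a smooth function of $Y$ with symmetric Jacobian
\[
\rho\sigma^{-2}\,{\rm Cov}(A|W,Y)+\epsilon I\succeq\epsilon I .
\]
It is the gradient of a strongly convex function, and hence a diffeomorphism of $\mR^n$. So $\Psi$ has a smooth positive density.

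Let $\Phi$ be the quadratic optimal transport map from the law of $\Psi$ to the standard Gaussian law. It is the gradient of a convex function \cite{brenier}. Since both densities are smooth and positive on $\mR^n$, Caffarelli's regularity theory shows that it is a smooth diffeomorphism \cite{cf}. Put $Z'=\Phi(\Psi)$. Optimality gives $\ip\Psi{Z'}\ge\ip\Psi Z$, and so $\ip A{Z'}\ge u-2\epsilon$.

For each value of $W$, the map $Y\mapsto Z'$ is a diffeomorphism. Its Jacobian $\mathsf J$ is a product of two symmetric positive definite matrices, so its eigenvalues are positive. Gaussian integration by parts, conditionally on $(W,A)$, gives $\ip G{Z'}=\frac\sigma n\mE\,{\rm tr}\,\mathsf J$. This is justified by inserting increasing smooth cutoffs, because $Z'$ is square integrable and ${\rm tr}\,\mathsf J\ge0$. The arithmetic--geometric mean inequality, Jensen's inequality and a change of variables now yield
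\[
\ip G{Z'}\ge\sigma e^{\frac1n\mE\ln\det\mathsf J}
=\sigma e^{\frac1n[h(Z'|W)-h(Y|W)]} .
\]
Finally $h(Z'|W)\ge h(Z')-nT$ and $h(Y|W)\le h(Y)=h(Z')$.
\end{IEEEproof}

\emph{Step 4: conclusion.} By Lemma \ref{lem:mono} and compactness, $\mathcal E$ contains a point $(u^*,c^*)$ with $u^*\ge u$ and $c^*\ge c_0$. The segment from $(u,c)$ to $(u^*,c^*)$ contains a point $(u'',\tilde c)\in\mathcal E$ with $u''\ge u$. It follows that
\begin{equation}\label{step4}
(\sigma\tilde u-\rho\tilde c)_+^2\le(e^{2R_1}-1)\,w^2 .
\end{equation}
Indeed, if $u<0$ the left side is zero. Otherwise $0\le\tilde u\le u''$, and we apply (\ref{ellipse}) at $(u'',\tilde c)$.

Multiply (\ref{step4}) by $e^{-2R}$, add (\ref{step1}), and use $R_1+R_2\le R$. This gives (\ref{K}), so $(\tilde u,x,\tilde c)\in\cK$. Since $\mu,g\ge0$, the distortion is at least $D^*$.

\subsection{Two Codes}
\emph{The linear code.} Let $(u,x,c)\in\cK$ satisfy $\sigma u\ge\rho c$, and put $w^2=1-u^2-c^2$. With a fresh standard Gaussian $N_0$, set
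\begin{align*}
V&=(u-\rho c/\sigma)A+xN+\sqrt{w^2-x^2}\,N_0,\\
Z&=V+(c/\sigma)Y .
\end{align*}
Then $Z$ is standard Gaussian and has correlations $u,x,c$ with $A,N,G$. If $w=0$, then $V=0$ and no communication is needed. If $w>0$, then (\ref{K}) gives $x^2<w^2$ and
\[
I(\bar X;V)-I(Y;V)\le\frac12\ln\frac{w^2+(\sigma u-\rho c)^2}{w^2-x^2}\le R .
\]
Also $I(Z;V)-I(Y;V)=\ln(\sigma/c)\le T$. By Lemma \ref{lem:code}, the distortion $2-2(\mu u+\nu x+gc)$ is achievable.

\emph{The reflection code.} When $\sigma u<\rho c$, the encoder describes a reflection that turns the decoder's side information toward $N$.

\begin{lemma}\label{lem:refl}
Let $0<s\le1$, $0\le u<\rho s$, $r\ge0$ and $w^2=1-u^2-\sigma^2s^2$. For each block length $m\ge2$, there are a variable $V$, generated from $(A,N)$ and independent of $Y$, and a standard Gaussian function $Z$ of $(V,Y)$ such that
\[
I(A,N;V)\le mr,\qquad I(Z;V)=m\ln(1/s).
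\]
They satisfy $\ip AZ=u$, and $\ip NZ\to w\sqrt{1-e^{-2r}}$ as $m\to\infty$.
\end{lemma}
\begin{IEEEproof}
Note that $w>0$, and put $x=w\sqrt{1-e^{-2r}}$. We construct the joint law backwards. Let $A,G,U,N_0$ be independent standard Gaussian vectors. Independently, let $\Lambda=QEQ^{\sf T}$, where $Q$ is a Haar orthogonal matrix and $E$ is an independent diagonal matrix of i.i.d.\ signs with mean $u/(\rho s)$. Put $V=(U,\Lambda)$ and
\begin{align*}
Z&=\sqrt{1-s^2}\,U+s\Lambda Y,\\
\bar Z&=\sqrt{1-s^2}\,U+s\rho\Lambda A,\\
\tilde N&=(x/w^2)(\bar Z-uA)+e^{-r}N_0 .
\end{align*}
Since $\Lambda$ is orthogonal, $Z$ is standard Gaussian, with conditional covariance $s^2I$ given $V$. Direct computation gives $\ip AZ=u$, $\|\bar Z-uA\|^2=w^2$, $\ip{\tilde N}Z=x$ and $\|\tilde N\|=1$. By the law of large numbers, $A\cdot\tilde N/m\to0$ and $|\tilde N|^2/m\to1$ in probability.

The law of $(A,\tilde N)$ is invariant under simultaneous rotations. Given $A$, the component of $\tilde N$ orthogonal to $A$ therefore has a uniform direction. Define $N$ by keeping that direction, giving it a fresh $\chi_{m-1}$ length, and adding a fresh standard Gaussian coordinate along $A$. Then $N$ is standard Gaussian and independent of $A$. We have $|N-\tilde N|^2/m\to0$ in probability. It also tends to zero in mean, because $|N|^2/m$ and $|\tilde N|^2/m$ have mean one and tend to one, and so are uniformly integrable. Hence $\ip NZ\to x$. Finally,
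\[
I(A,N;V)\le I(\tilde N;V|A)\le h(\tilde N)-h(e^{-r}N_0)\le mr .
\]
As $G$ is independent of $(A,N,V)$, the encoder obtains this joint law by drawing $V$ given $(A,N)$.
\end{IEEEproof}

\subsection{Tightness}
\emph{Case (i).} Take a maximizer $(u,x,c)$. If $\sigma u\ge\rho c$, use the linear code. Otherwise lower $c$ to $\max(c_0,\sigma u/\rho)$. This preserves feasibility and, since $g=0$, the objective. If now $\sigma u=\rho c$, use the linear code. If not, then $c=c_0$, $u<\rho e^{-T}$ and $x\le w\sqrt q$. Apply Lemma \ref{lem:refl} with $s=e^{-T}$ and $r=R$, and then Lemma \ref{lem:code}.

\emph{Case (ii).} We may assume $g>0$, so that $\mu>0$. Let $\cK'\supseteq\cK$ be the convex set obtained by deleting the second term on the left of (\ref{K}). With $\ell^2=\mu^2+q\nu^2$, a maximizer over $\cK'$ has
\begin{equation}\label{relaxed}
c'=\max\Big(c_0,\frac g{\sqrt{\ell^2+g^2}}\Big),\qquad u'=\frac\mu\ell\sqrt{1-c'^2}.
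\end{equation}
If $c'=c_0$, then $\sigma u'\ge\rho c'$ is equivalent to the second condition in (ii). Otherwise it is equivalent to the first. Suppose a maximizer over $\cK$ has $\sigma u<\rho c$. The segment joining the two maximizers then contains a point of $\cK'$ with $\sigma u=\rho c$. That point lies in $\cK$ and is also a maximizer. So the linear code attains $D^*$.

Under the hypothesis of Observation \ref{obs2} with $\ell>0$, the point (\ref{relaxed}) has $c'=c_0$ and $\sigma u'\le\rho c'$. It therefore lies in $\cK$. Its value is $\ell\sqrt{1-c_0^2}$, and $\sigma=e^{-I(\bar X;Y)}$. This proves (\ref{closed}), which is immediate if $\ell=0$.

\emph{The case $\nu=0$ and $P\ge0$.} Here $S=(\rho\mu+\sigma g)Y+(\sigma\mu-\rho g)B+S^\perp$. By (\ref{slb}), every encoder has $\|S-\mE[S|W,Y]\|^2\ge D_{\rm WZ}$. Lemma \ref{lem:interp} gives the converse.

For achievability, condition (ii) holds and some maximizer has $x=0$ and $\sigma u\ge\rho c$. This follows from the argument using (\ref{relaxed}) if $\mu>0$; if $\mu=g=0$, take $(\rho,0,\sigma)$. Let $V'$ be $A$ plus Gaussian noise with $I(A;V'|Y)=R$, or a constant if $R=0$. The variable $V$ of the linear code is a multiple of $V'$ plus independent noise, which the decoder can add. Hence
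\[
I(Z;V')-I(Y;V')=h(Y|V')-h(Z|V')\le\ln(\sigma/c).
\]
Apply Lemma \ref{lem:code} to $V'$, $Z$ and $S_0=\mE[S|V',Y]$, whose error is $D_{\rm WZ}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th2}}\label{app2}

\subsection{Converse}
\begin{lemma}\label{lem:budget}
Let $X$ be any source independent of $(Y',Y'')$. For any code, $r=R-\frac1nI(X;W)$ lies in $[0,R]$, and $I(X;Y''|W)\le nF(r)$.
\end{lemma}
\begin{IEEEproof}
Put $U=(X,W)$. Then $U-Y'-Y''$, and
\[
I(U;Y')\le H(M|X,J)=H(M|J)-I(X;W)\le nr .
\]
As in \cite{ww}, let $U_i=(U,Y_1',\dots,Y_{i-1}')$. We have $U_i-Y_i'-Y_i''$, $\sum_iI(U_i;Y_i')=I(U;Y')$ and $I(U;Y'')\le\sum_iI(U_i;Y_i'')$. Since $F$ is concave and nondecreasing, $I(X;Y''|W)\le I(U;Y'')\le nF(r)$.
\end{IEEEproof}

\begin{lemma}\label{lem:transport}
Let $X,Z$ be square integrable vectors in $\mR^n$, and let $W$ take finitely many values. Let $\kappa\ge0$ and $\kappa^2v<z\le v$. Suppose that $h(X|W)\ge\frac n2\ln(2\pi ev)$, $h(Z|W)\ge\frac n2\ln(2\pi ez)$ and $I(X;Z|W)\le-\frac n2\ln(1-\kappa^2)$. Then
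\[
\|X-Z\|^2\ge v+z-2\kappa\sqrt{vz}.
\]
\end{lemma}
\begin{IEEEproof}
By continuity we may assume $\kappa>0$. Let $\mathsf Q$ be the law of $n$ i.i.d.\ centered Gaussian pairs with variances $v,z$ and correlation $\kappa$. Put $\gamma=\sqrt{v/z}$ and
\[
\alpha_1=\frac{1-\kappa\gamma}{1-\kappa^2},\qquad\alpha_2=\frac{1-\kappa/\gamma}{1-\kappa^2}.
\]
Both numbers lie in $(0,1)$, and $(\alpha_1^{-1}-1)(\alpha_2^{-1}-1)=\kappa^2$. Under this condition, Nelson's theorem \cite{nelson} states that for $f_1,f_2\ge0$,
\[
\mE_{\mathsf Q}[f_1(X)^{\alpha_1}f_2(Z)^{\alpha_2}]\le(\mE_{\mathsf Q}f_1)^{\alpha_1}(\mE_{\mathsf Q}f_2)^{\alpha_2}.
\]
For a law $\mathsf P$, take $f_1,f_2$ to be the densities of its marginals with respect to those of $\mathsf Q$. The variational formula for relative entropy gives
\[
{\rm KL}(\mathsf P\|\mathsf Q)\ge\alpha_1{\rm KL}(\mathsf P_X\|\mathsf Q_X)+\alpha_2{\rm KL}(\mathsf P_Z\|\mathsf Q_Z).
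\]
After the Gaussian densities are expanded, this reads
\begin{multline*}
\frac{\kappa\,\mE|X-Z|^2}{2(1-\kappa^2)\sqrt{vz}}\ge(1-\alpha_1)h(X)+(1-\alpha_2)h(Z)\\
-I(X;Z)+C,
\end{multline*}
where $C$ does not depend on $\mathsf P$, and equality holds at $\mathsf P=\mathsf Q$. Apply this given each value of $W$ and average. By hypothesis, the right side is at least its value at $\mathsf Q$.
\end{IEEEproof}

Fix an encoder. Take $r$ from Lemma \ref{lem:budget} and $v,\kappa$ as in the theorem. Put $z_0=e^{-2T}\le v$. Lemma \ref{lem:budget} and (\ref{slb}) give
\begin{equation}\label{est}
\|\mE[X|W,Y]\|^2\le1-v+v\kappa^2 .
\end{equation}
Thus $\|S-\mE[S|W,Y]\|^2\ge d_0(r)$. Let $Z$ be any standard Gaussian vector generated from $(W,Y)$. Its distortion is $2-2\eta\ip XZ$. By Lemma \ref{lem:interp}, it suffices to bound $\ip XZ$ by the maximum in $d(r)$.

Suppose first that $\kappa^2v(1-z_0)\ge z_0(1-v)$. By (\ref{est}), $\ip XZ\le\sqrt{1-v+v\kappa^2}$. This bound is either zero or the value of the bracket in $d(r)$ at $z=v\kappa^2/(1-v+v\kappa^2)\ge z_0$.

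Otherwise $z_0\le v<1$. Put $\beta=\sqrt{(1-z_0)/(1-v)}$. Lemma \ref{lem:transport} applies to $\sqrt\beta X$ and $Z/\sqrt\beta$, with parameters $\beta v$, $z_0/\beta$ and $\kappa$. It gives
\[
\beta+\beta^{-1}-2\ip XZ\ge\beta v+z_0/\beta-2\kappa\sqrt{vz_0}.
\]
That is, $\ip XZ\le\sqrt{(1-v)(1-z_0)}+\kappa\sqrt{vz_0}$.

\subsection{Achievability}
The next lemma gives a description that is informative about its input and yet independent of the decoder's output. It therefore uses none of the budget $T$.

\begin{lemma}\label{lem:refine}
Consider the noisy background or the partial library. Let $r\ge0$ and $\delta>0$. For some block length $m$ and a standard Gaussian vector $\xi$ independent of $(Y',Y'')$, there are $V_1$ generated from $(\xi,Y')$ and $\zeta$ generated from $(V_1,Y'')$ with the following properties: $I(\xi,Y';V_1)\le mr$, $\zeta$ is standard Gaussian and independent of $V_1$, and $\ip\xi\zeta\ge\kappa(r)-\delta$.
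\end{lemma}
\begin{IEEEproof}
The case $r=0$ is trivial. For the noisy background, apply Lemma \ref{lem:refl} with $A=Y'$, $N=\xi$, $s=1$ and $u=0$.

For the library, fix $0<t<pr$ and $\epsilon>0$. Choose integers $L\ge k\ge2$ with $t/k<r/L$, such that the decoder holds at least $k$ of the first $L$ seeds with probability at least $1-\epsilon$. Put $a=(e^{2t}-1)/k$ and $i_\ell=\frac12\ln(1+\ell a)$, so that $i_k=t$. Strict concavity gives $i_1>t/k$. We can therefore choose
\[
(i_1-r/L)_+<\theta<\theta'<i_1-t/k .
\]

\emph{Encoding.} Map each seed $Y_j'$, $j\le L$, to a codebook of independent $\mathcal N(0,(1+a)I_m)$ vectors. Arrange it in $\lfloor e^{mr/L}\rfloor$ lists of $\lfloor e^{m\theta}\rfloor$ vectors each. Consider a planted model in which, independently for each $j$ given $\xi$, a uniformly chosen entry $(M_j,K_j)$ is replaced by $C_j=\sqrt a\,\xi+N_j$, with $N_j$ standard Gaussian. The encoder draws $(M_j,K_j)$ from its planted conditional law given $\xi$ and codebook $j$. It sets $V_1=(M_1,\dots,M_L)$, so $H(V_1)\le mr$.

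In the planted model each codebook has its true marginal law. Since $r/L+\theta>i_1$, soft covering shows that the true and planted laws of $(\xi,\text{codebook }j,M_j,K_j)$ are within $o(1)$ in total variation. In both models $\xi$ is standard Gaussian and the $L$ parts are conditionally independent given $\xi$. The full joint laws are therefore also within $o(1)$.

\emph{Decoding.} If fewer than $k$ seeds are available, the decoder outputs an independent standard Gaussian vector. Otherwise it takes the first $k$ available seeds and their lists $M_j$. It seeks the unique tuple $(b_j)$, with one vector from each list, such that every nonempty subset $\mathcal J$ of the $k$ indices satisfies
\[
\ln\frac{f(b_{\mathcal J}\,|\,b_{\mathcal J^c})}{\prod_{j\in\mathcal J}f(b_j)}\ge m|\mathcal J|\theta' .
\]
Here $f$ denotes the densities of the $C_j$. For the planted tuple and $|\mathcal J|=\ell$, the left side divided by $m$ tends in probability to
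\[
\ell i_1-(i_k-i_{k-\ell})\ge\ell(i_1-t/k)>\ell\theta',
\]
where we used concavity. A tuple that is wrong exactly on $\mathcal J$ passes with probability at most $e^{-m\ell\theta'}$, by Markov's inequality. There are at most $e^{m\ell\theta}$ such tuples. Decoding thus succeeds with probability tending to one. The decoder outputs $\zeta=\sum_jb_j/\sqrt{k(1+ka)}$.

In the planted model, the same sum formed from the $C_j$ is standard Gaussian and independent of $V_1$. Its correlation with $\xi$ is $\sqrt{1-e^{-2t}}$. A maximal coupling given $V_1$ makes the true $\zeta$ exactly standard Gaussian and independent of $V_1$, and changes it with probability $o(1)$. By uniform integrability,
\[
\liminf_{m\to\infty}\ip\xi\zeta\ge(1-\epsilon)\sqrt{1-e^{-2t}} .
\]
Take $t$ close to $pr$ and $\epsilon$ small.
\end{IEEEproof}

Fix $r\in[0,R]$, and let $z$ attain the maximum in $d(r)$. The encoder randomly decomposes $X=\sqrt{1-v}\,U+\sqrt v\,\xi$, where $U$ and $\xi$ are independent standard Gaussian vectors. Apply Lemma \ref{lem:refine} to $\xi$, and put $V=(U,V_1)$ and
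\begin{align*}
Z&=\sqrt{1-z}\,U+\sqrt z\,\zeta,\\
S_0&=\eta\big(\sqrt{1-v}\,U+\kappa\sqrt v\,\zeta\big).
\end{align*}
The variables $U$, $V_1$ and $\zeta$ are independent. So $Z$ is standard Gaussian and $I(Z;V)=\frac m2\ln(1/z)\le mT$. Also
\[
I(\bar X;V)=I(X;U)+I(\xi,Y';V_1)\le mR .
\]
Finally $\|S-S_0\|^2\le d_0(r)+2\delta$ and $\|S-Z\|^2\le d(r)+2\delta$. Apply Lemma \ref{lem:code} and let $\delta\to0$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th3}}\label{app3}

\emph{Converse.} Fix a code with output $Z\sim p_X^n$. Take $r$ from Lemma \ref{lem:budget}, and put $\kappa=\kappa(r)$, $v=\mathsf Ne^{-2(R-r)}$ and $z_0=\mathsf Ne^{-2T}\le v$. If $\kappa^2v<z_0$, Lemma \ref{lem:transport} gives $\|X-Z\|^2\ge v+z-2\kappa\sqrt{vz}$ at $z=z_0$. Otherwise we use $h(X|Z,W)\ge\frac n2\ln(2\pi ev(1-\kappa^2))$ to get $\|X-Z\|^2\ge v(1-\kappa^2)$. This is the same expression at $z=\kappa^2v\ge z_0$. Dividing by $\mathsf Ne^{-2R}$ proves the bound.

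\emph{Achievability.} Let $U$ have the source density $f$, and let $\xi$ be an independent standard Gaussian. As $v\to0$,
\begin{equation}\label{smooth}
h(U+\sqrt v\xi)\to h(U),\qquad W_2^2(p_{U+\sqrt v\xi},p_U)=o(v).
\end{equation}
For the first statement, adding independent noise cannot lower entropy. The matching upper bound follows from lower semicontinuity of relative entropy with respect to a Gaussian.

For the second, use one Metropolis step. Let $U'=U+\sqrt v\xi$ with probability $\min\{1,f(U+\sqrt v\xi)/f(U)\}$, and let $U'=U$ otherwise. Then $U'$ has density $f$, and
\[
\mE(U+\sqrt v\xi-U')^2=\frac v2\,\mE\Big[\xi^2\!\int|f(y+\sqrt v\xi)-f(y)|\,dy\Big].
\]
This is $o(v)$, because translation is continuous in $L^1$.

Fix $r\ge0$, $z\ge e^{-2R_c}$ and $\epsilon,\delta>0$, and take $m$ from Lemma \ref{lem:refine}. Put $\tau=\mathsf Ne^{-2(R-\epsilon)}$. Letter by letter, the encoder optimally transports $X$ to a variable $X'$ with the law of $U+e^r\sqrt\tau\,\xi$. It then draws $(U,\xi)$ given $X'$. Let $V=(U,V_1)$ and $\zeta$ be as in Appendix \ref{app2}. The decoder forms $U+\sqrt{z\tau}\,\zeta$ and optimally transports it, letter by letter, to $Z\sim p_X^m$.

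By data processing and (\ref{smooth}), as $R\to\infty$,
\begin{align*}
\tfrac1mI(\bar X;V)&\le\tfrac12\ln\frac{\mathsf N}{e^{2r}\tau}+r+o(1)=R-\epsilon+o(1),\\
\tfrac1mI(Z;V)&\le\tfrac12\ln\frac{\mathsf N}{z\tau}+o(1)\le T-\epsilon+o(1).
\end{align*}
By the triangle inequality and (\ref{smooth}),
\[
\|X-Z\|^2\le\tau\big[e^{2r}+z-2(\kappa(r)-\delta)e^r\sqrt z+o(1)\big].
\]
Apply Lemma \ref{lem:code} for large $R$. Then let $\epsilon,\delta\to0$ and take the infimum over $r$ and $z$. \hfill$\blacksquare$

\end{document}
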